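\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\Abar}{\bar{\bm A}}
\newcommand{\pbar}{\bar p}
\newcommand{\rmin}{r_{\min}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\Res}{(\bm M+\lambda\bm I)^{-1}}

\title{Ridge Regression with Fake Features:\\ A Corrected Bound with an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hellkvist, \"Oz\c{c}elikkale and Ahl\'en stated a high-probability bound on the generalization error of ridge regression with fake features. Their proof relies on concentration of the extreme singular values of a Gaussian matrix and of weighted chi-square sums. This paper gives a self-contained proof that needs neither: one scalar inequality reduces the problem to the tails of six ordinary chi variables. The statement also needs a correction. As printed it is false, because a factor of two is lost in its proof. Our bound is at least as strong as the version with this factor restored, and it holds for all ridge parameters simultaneously. It differs from the printed bound by one cross term, whose coefficient we show to be optimal.
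\end{abstract}

\section{Introduction}
A regression model may omit features that influence the data, called \emph{missing features}, and may contain features that do not, called \emph{fake features}. Hellkvist, \"Oz\c{c}elikkale and Ahl\'en \cite{hoa} studied ridge regression under both kinds of misspecification. Their main result, \cite[Theorem~1]{hoa}, is an explicit finite-sample bound that shows how fake features can take over part of the role of the ridge penalty.

The proof in \cite{hoa} imports two concentration results. One is the inequality of Laurent and Massart for weighted chi-square sums \cite{lm}. The other, which is much deeper, bounds the smallest and largest singular values of a Gaussian matrix \cite[Theorem~II.13]{ds}. It rests in turn on Gordon's comparison theorem \cite{gordon} and on Gaussian concentration of measure. We know of no other proof of the bound in \cite{hoa}.

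More elementary methods are available for neighbouring problems. The risk of unregularized least squares with Gaussian features was computed from exact distributions in \cite{bf,bhx}, although the high-probability bounds of \cite{bhx} again use extreme singular values. Mourtada and Rosasco \cite{mr} analyzed ridge regression without matrix concentration, for bounded features and in expectation.

{\bf Contributions:}
We prove the bound of \cite{hoa}, in corrected form, using only linear algebra, rotational invariance and the Chernoff bound for a chi-square variable (Theorem~\ref{thm:main}). The idea is to dominate the ridge resolvent by a combination of its two limiting forms, $\lambda\to0$ and $\lambda\to\infty$, whose distributions are explicit. The correction is unavoidable: Section~\ref{sec:example} gives a counterexample to the printed statement, and Proposition~\ref{prop:sharp} shows that the coefficient of the added term cannot be lowered.

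\section{Problem Statement}
We use the setting of \cite{hoa}. A vector or matrix is called \emph{standard} if its entries are i.i.d.\ $\Nc(0,1)$. The norm of a standard vector in $\Rbb^k$ is denoted by $\chi_k$, and the pseudoinverse by $(\cdot)^+$.

\subsection{Data generation:}
The $n$ observations are
\begin{equation}
\bm y=\bm A_S\bm x_S+\bm A_C\bm x_C+\bm v .
\end{equation}
Here $\bm x_S\in\Rbb^{p_S}$ and $\bm x_C\in\Rbb^{p_C}$ are fixed, $\bm A_S$ and $\bm A_C$ are standard, and $\bm v\sim\Nc(\bm 0,\sigma_v^2\bm I)$.

\subsection{Misspecified model:}
The fitted model omits $\bm A_C$ and includes a standard matrix $\bm A_F\in\Rbb^{n\times p_F}$ of fake features. The three matrices and $\bm v$ are independent. With $\pbar=p_F+p_S\ge1$, put
\[
\Abar=[\bm A_F,\bm A_S],\quad
\bm M=\Abar\T\Abar,\quad
\bm x=\begin{bmatrix}\bm 0\\ \bm x_S\end{bmatrix}\in\Rbb^{\pbar}.
\]
The ridge estimate with parameter $\lambda>0$ is
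\begin{equation}
\hat{\bm x}=\Res\Abar\T\bm y .
\end{equation}
The missing features act as additional noise. We may write $\bm y=\Abar\bm x+\omega\bm g$, where $\omega=(\|\bm x_C\|^2+\sigma_v^2)^{1/2}$ and $\bm g$ is standard and independent of $\Abar$.

\subsection{Generalization Error:}
Let $J_y$ be the mean squared prediction error on a fresh sample, given the training data. Since the features are isotropic,
\begin{align}
J_y&=\|\hat{\bm x}-\bm x\|^2+\omega^2,\label{eq:J}\\
\hat{\bm x}-\bm x&=\Res(\omega\Abar\T\bm g-\lambda\bm x).\label{eq:err}
\end{align}
We exclude the degenerate case in which both $\bm x_S=\bm0$ and $\omega=0$. There, $J_y$ and all the bounds below equal zero.

\section{Generalization Error Bound}
Let $\rmin=\min(n,\pbar)$ and $\rmax=\max(n,\pbar)$. For $t_1,t_2\ge0$, define
\begin{align*}
L&=\max(\sqrt{\rmax}-\sqrt{\rmin}-t_2,\,0),\\
U&=\sqrt{\rmax}+\sqrt{\rmin}+t_2,\\
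q&=\rmin+2\sqrt{\rmin t_1}+2t_1 .
\end{align*}
The coefficients of \cite{hoa} are
\[
f_g=\frac{U^2}{(L^2+\lambda)^2},\qquad
\bar f_g=\begin{cases}\dfrac{\lambda^2}{(L^2+\lambda)^2},& n\ge\pbar,\\[6pt] 1,& n<\pbar,\end{cases}
\]
and the corresponding signal and noise terms are
\begin{equation}
B=\|\bm x_S\|^2\bar f_g,\qquad V=\omega^2f_g\,q .
\end{equation}

\begin{theorem}\label{thm:main}
Let $t_1,t_2\ge0$. With probability greater than $1-e^{-t_1}-2e^{-t_2^2/2}$, we have
\begin{equation}\label{eq:main}
J_y<\big(\sqrt B+\sqrt V\big)^2+\omega^2\quad\text{for all }\lambda>0 .
\end{equation}
\end{theorem}

\noindent The proof is given in Appendix~\ref{app:main}.

Theorem~\ref{thm:main} relates to \cite[Theorem~1]{hoa} as follows.
\begin{enumerate}
\item The statement printed in \cite{hoa} is that, for each $\lambda>0$ and with the same probability,
\begin{equation}\label{eq:printed}
J_y<B+V+\omega^2 .
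\end{equation}
This is false in general; see Section~\ref{sec:example}.

\item The proof in \cite{hoa} starts from $\|\bm u-\bm w\|^2\le2\|\bm u\|^2+2\|\bm w\|^2$, and both factors of two disappear when its final event $E_5$ is defined. What that proof establishes is
\begin{equation}\label{eq:two}
J_y<2B+2V+\omega^2 .
\end{equation}
Since $2\sqrt{BV}\le B+V$, Theorem~\ref{thm:main} implies \eqref{eq:two} for all dimensions and all $\lambda,t_1,t_2$.

\item One event serves every $\lambda$. Hence \eqref{eq:main} remains valid when $\lambda$ is tuned on the training data.
\end{enumerate}

The right-hand sides of \eqref{eq:main} and \eqref{eq:printed} differ by $2\sqrt{BV}$. No smaller multiple of $\sqrt{BV}$ suffices.

\begin{proposition}\label{prop:sharp}
For every $\kappa\in[0,2)$ and every $p_F\ge0$, the other parameters can be chosen so that
\[
\Pbb\big(J_y\ge B+V+\kappa\sqrt{BV}+\omega^2\big)>e^{-t_1}+2e^{-t_2^2/2}.
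\]
\end{proposition}

\noindent The proof is given in Appendix~\ref{app:sharp}.

\begin{remark}
Singular value bounds control $\Res$ in every direction, but \eqref{eq:err} applies this matrix to just two vectors, $\bm x$ and $\Abar\T\bm g$. Our proof controls only these two. The numbers $L$ and $U$ serve as thresholds, and we never show that they bound the spectrum of $\Abar$.
\end{remark}

\section{Numerical Example}\label{sec:example}
The following counterexample to \eqref{eq:printed} can be checked by hand. Take
\begin{gather*}
n=p_F=p_S=1,\quad x_S=0.1,\quad \omega=1,\\
\lambda=10^4,\quad t_1=4,\quad t_2=3 .
\end{gather*}
Then $L=0$, $U=4+\sqrt2$ and $q=13$, so $B=0.01$ and $V<4\cdot10^{-6}$. The printed statement allows \eqref{eq:printed} to fail with probability less than $e^{-4}+2e^{-4.5}<0.041$.

Write $\Abar=[a_F,a_S]$, so that $y=0.1a_S+g$. The events
\[
|a_F|\le2,\qquad \tfrac12\le|a_S|\le2,\qquad g\operatorname{sign}(a_S)\le-1
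\]
are independent, and all three occur with probability at least $0.95\cdot0.57\cdot0.15>0.08$. When they do, $a_Sy\le-0.8|a_S|\le-0.4$, and so
\[
\hat x_S=\frac{a_Sy}{a_F^2+a_S^2+\lambda}\le-\frac{0.4}{10008}.
\]
It follows that
\[
J_y-\omega^2\ge(0.1-\hat x_S)^2>0.01+7\cdot10^{-6}>B+V .
\]
Thus \eqref{eq:printed} fails with probability greater than $0.08$.

\section{Conclusions}
The bound of \cite{hoa} holds, uniformly in the ridge parameter, once the cross term $2\sqrt{BV}$ is included. Its proof needs no concentration result beyond the chi-square Chernoff bound. The correction changes the bound by at most a factor of two, so the qualitative conclusions of \cite{hoa} about fake features are unaffected.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
As in \cite{hoa}, we bound the noise and signal parts of \eqref{eq:err} separately. The tools are classical, and we prove each of them. The scalar inequality in Lemma~\ref{lem:res} is the usual bound for a parallel sum \cite{ad}. Lemma~\ref{lem:chi} is the computation behind Hotelling's $T^2$ distribution \cite[Ch.~5]{anderson}, and the law of the vector in \eqref{eq:col} is familiar, in complex form, from adaptive arrays \cite{rmb}. Inequality \eqref{eq:up} is the equal-weight case of \cite[Lemma~1]{lm}.

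\subsubsection{Removing the ridge parameter}
The first lemma is deterministic.

\begin{lemma}\label{lem:res}
For every $\bm w$ in the range of $\bm M$ and every $\lambda>0$,
\[
\|\Res\bm w\|\le\frac{L^4\|\bm M^+\bm w\|+\lambda\|\bm w\|}{(L^2+\lambda)^2}.
\]
\end{lemma}
\begin{proof}
For $s>0$, Cauchy--Schwarz gives $(L^2+\lambda)^2\le(s+\lambda)(L^4/s+\lambda)$, that is,
\[
\frac1{s+\lambda}\le\frac{L^4/s+\lambda}{(L^2+\lambda)^2}.
\]
Apply this coordinatewise in an orthonormal eigenbasis of $\bm M$, and use the triangle inequality.
\end{proof}

\subsubsection{Exact distributions}
Let $\bm H=[\bm h,\bm K]$ be a standard $m\times r$ matrix with $m\ge r$ and first column $\bm h$. It has full rank almost surely. Put $\bm\beta=\bm K^+\bm h$, which is empty if $r=1$. The residual $\bm h-\bm K\bm\beta$ is the projection of $\bm h$ onto the orthogonal complement of the columns of $\bm K$. Hence its norm is $X\sim\chi_{m-r+1}$, and $\bm H\T(\bm h-\bm K\bm\beta)=X^2\bm e_1$, where $\bm e_1$ is the first coordinate vector. Equivalently,
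\begin{equation}\label{eq:col}
(\bm H\T\bm H)^{-1}\bm e_1=\frac1{X^2}\begin{bmatrix}1\\-\bm\beta\end{bmatrix}.
\end{equation}

\begin{lemma}\label{lem:chi}
Let $\bm N$ be a standard matrix of size $m\times r$ or $r\times m$, where $m\ge r\ge1$. Let $\bm z$ be an independent standard vector with one entry per row of $\bm N$. Then
\[
\|\bm N\T\bm z\|=ZR,\qquad\|\bm N^+\bm z\|=Z/Y,
\]
where $Z\sim\chi_r$, $R\sim\chi_m$ and $Y\sim\chi_{m-r+1}$.
\end{lemma}
\begin{proof}
If $\bm N$ is $r\times m$, put $\bm G=\bm N\bm N\T$ and $\bm\xi=\bm z$. Otherwise put $\bm G=\bm N\T\bm N$ and $\bm\xi=\bm G^{-1/2}\bm N\T\bm z$. In both cases $\bm G$ is distributed as $\bm H\T\bm H$, the vector $\bm\xi\in\Rbb^r$ is standard given $\bm N$, and
\[
\|\bm N\T\bm z\|^2=\bm\xi\T\bm G\bm\xi,\qquad
\|\bm N^+\bm z\|^2=\bm\xi\T\bm G^{-1}\bm\xi .
\]
Let $Z=\|\bm\xi\|$. The unit vector $\bm u=\bm\xi/Z$ is independent of $\bm G$, whose law is rotation invariant. So the laws of $R^2=\bm u\T\bm G\bm u$ and $Y^{-2}=\bm u\T\bm G^{-1}\bm u$ can be computed with $\bm u=\bm e_1$. They are those of $\|\bm h\|^2$ and, by \eqref{eq:col}, of $X^{-2}$.
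\end{proof}

\subsubsection{Tail bounds}
For $k\ge1$ and $\tau\ge0$,
\begin{align}
\Pbb(\chi_k^2\ge k+2\sqrt{k\tau}+2\tau)&\le e^{-\tau},\label{eq:up}\\
\Pbb(\chi_k\le\sqrt k-\sqrt\tau)&\le e^{-\tau}.\label{eq:low}
\end{align}
Indeed, $\exp((1-1/\rho)\chi_k^2/2)$ has mean $\rho^{k/2}$ for $\rho>0$. By Markov's inequality, $(\rho e^{1-\rho})^{k/2}$ bounds $\Pbb(\chi_k^2\ge k\rho)$ if $\rho\ge1$, and $\Pbb(\chi_k^2\le k\rho)$ if $\rho\le1$. Let $a=\sqrt{\tau/k}$. For \eqref{eq:up}, take $\rho=1+2a+2a^2\le e^{2a}$. For \eqref{eq:low}, we may assume $a<1$ and take $\rho=(1-a)^2\le e^{-2a-a^2}$.

From now on let $r=\rmin$, $m=\rmax$ and $t=t_2$. We assume $t\ge1$, since otherwise the probability bound in the theorem is negative. Put
\[
b=\sqrt r+t/2,\qquad \tau=tb,\qquad \ell=\sqrt{L(L+b)}\ge L .
\]
Then
\begin{align}
\Pbb(\chi_k>\sqrt k+\sqrt r+t)&\le e^{-\tau}\quad(k\ge1),\label{eq:up2}\\
\Pbb(\chi_k<\ell)&\le e^{-\tau}\quad(k>m-r).\label{eq:low2}
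\end{align}
The first bound follows from \eqref{eq:up}, because $2\tau\le(\sqrt r+t)^2$. The second is trivial if $L=0$. If $L>0$, it follows from \eqref{eq:low}, because Cauchy--Schwarz gives
\[
(\ell+\sqrt\tau)^2\le(L+t)(L+2b)=m-r .
\]

\subsubsection{The noise part}
Apply Lemma~\ref{lem:chi} to $(\Abar,\bm g)$. By \eqref{eq:up}, \eqref{eq:up2} and \eqref{eq:low2}, we have
\begin{equation}\label{eq:ev1}
Z^2<q,\qquad R\le U,\qquad Y\ge\ell
\end{equation}
except with probability at most $e^{-t_1}+2e^{-\tau}$. The vector $\Abar\T\bm g$ lies in the range of $\bm M$, and $\bm M^+\Abar\T=\Abar^+$. On the event \eqref{eq:ev1} we have $L^4/Y\le L^3\le L^2U$, so Lemma~\ref{lem:res} gives
\begin{equation}\label{eq:noise}
\|\Res\Abar\T\bm g\|\le Z\,\frac{L^4/Y+\lambda R}{(L^2+\lambda)^2}<\sqrt{qf_g}.
\end{equation}

\subsubsection{The signal part}
Suppose that $\bm x\ne\bm0$. We claim that, except with probability at most $3e^{-\tau}$,
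\begin{equation}\label{eq:signal}
\lambda\|\Res\bm x\|<\sqrt B\quad\text{for all }\lambda>0 .
\end{equation}
If $n<\pbar$ or $L=0$, then $\sqrt B=\|\bm x\|$. In this case \eqref{eq:signal} holds whenever $\Abar\bm x\ne\bm0$, hence almost surely.

Now let $n\ge\pbar$ and $L>0$. By Lemma~\ref{lem:res}, it suffices to show that $L^2\|\bm M^{-1}\bm x\|<\|\bm x\|$. By rotational invariance we may take $\bm x=\|\bm x\|\bm e_1$, and we use \eqref{eq:col} with $\bm H=\Abar$. Lemma~\ref{lem:chi} for $(\bm K,\bm h)$ gives $\|\bm\beta\|=Z'/Y'$, with $Z'\sim\chi_{r-1}$ and $Y'\sim\chi_{m-r+2}$. (If $r=1$, set $Z'=0$ and $Y'=\ell$.) By \eqref{eq:up2} and \eqref{eq:low2}, we have
\begin{equation}\label{eq:ev2}
X\ge\ell,\qquad Y'\ge\ell,\qquad Z'\le2b
\end{equation}
except with probability at most $3e^{-\tau}$. On this event, using $4bL\le(L+b)^2$,
\begin{align*}
L^4\|\bm M^{-1}\bm e_1\|^2
&\le\frac{L^4}{\ell^4}\Big(1+\frac{4b^2}{\ell^2}\Big)
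=\frac{L^2}{(L+b)^2}+\frac{4b^2L}{(L+b)^3}\\
&<\frac{L}{L+b}+\frac{b}{L+b}=1 .
\end{align*}
This proves the claim.

\subsubsection{Combining the two parts}
The event \eqref{eq:ev1} does not depend on $\lambda$. By \eqref{eq:err}, \eqref{eq:noise} and \eqref{eq:signal}, we therefore have
\[
\|\hat{\bm x}-\bm x\|<\sqrt B+\sqrt V\quad\text{for all }\lambda>0,
\]
except with probability at most $e^{-t_1}+5e^{-\tau}$. The inequality is strict because $\omega>0$ or $\bm x\ne\bm0$. By \eqref{eq:J}, this is \eqref{eq:main}. Finally, $\tau=t^2/2+t\sqrt r\ge t^2/2+1$ and $5/e<2$, so $5e^{-\tau}<2e^{-t_2^2/2}$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
Take $p_S=1$, $\omega=1$ and $t_2=\sqrt{2t_1}$, so that $e^{-t_1}+2e^{-t_2^2/2}=3e^{-t_1}$. For $n\ge\pbar$, the number $q$ does not depend on $n$. Set $x_S=\sqrt q$ and $\lambda=\sqrt n$, and let $n\to\infty$ with $t_1$ fixed. Since $L^2/n\to1$ and $U^2/n\to1$, both $nB$ and $nV$ tend to $q$.

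By \eqref{eq:err},
\[
\sqrt n\,(\hat{\bm x}-\bm x)=\Big(\frac{\bm M}{n}+\frac{\bm I}{\sqrt n}\Big)^{-1}\Big(\frac{\Abar\T\bm g}{\sqrt n}-\bm x\Big).
\]
The law of large numbers and the central limit theorem show that this converges in distribution to $\bm\gamma-\bm x$, where $\bm\gamma\in\Rbb^{\pbar}$ is standard. The probability in the proposition thus tends to
\[
\Pbb\big(\|\bm\gamma-\bm x\|^2\ge(2+\kappa)q\big)\ge\Pbb\big(\gamma_{\pbar}\le-c\sqrt q\big),
\]
where $c=\sqrt{2+\kappa}-1\in(0,1)$. As $t_1\to\infty$ we have $q/t_1\to2$, so the last probability is $\exp(-(c^2+o(1))t_1)$. Fix $t_1$ so large that this exceeds $3e^{-t_1}$, and then take $n$ large. \hfill$\square$

\begin{thebibliography}{10}

\bibitem{hoa}
M.~Hellkvist, A.~\"Oz\c{c}elikkale, and A.~Ahl\'en, ``Regularization trade-offs with fake features,'' arXiv:2212.00433, 2022.

\bibitem{lm}
B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, no.~5, pp.~1302--1338, 2000.

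\bibitem{ds}
K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~I. North-Holland, 2001, pp.~317--366.

\bibitem{gordon}
Y.~Gordon, ``Some inequalities for Gaussian processes and applications,'' \emph{Israel J. Math.}, vol.~50, pp.~265--289, 1985.

\bibitem{bf}
L.~Breiman and D.~Freedman, ``How many variables should be entered in a regression equation?'' \emph{J. Amer. Statist. Assoc.}, vol.~78, pp.~131--136, 1983.

\bibitem{bhx}
M.~Belkin, D.~Hsu, and J.~Xu, ``Two models of double descent for weak features,'' arXiv:1903.07571, 2019.

\bibitem{mr}
J.~Mourtada and L.~Rosasco, ``An elementary analysis of ridge regression with random design,'' arXiv:2203.08564, 2022.

\bibitem{ad}
W.~N. Anderson, Jr. and R.~J. Duffin, ``Series and parallel addition of matrices,'' \emph{J. Math. Anal. Appl.}, vol.~26, pp.~576--594, 1969.

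\bibitem{anderson}
T.~W. Anderson, \emph{An Introduction to Multivariate Statistical Analysis}, 3rd~ed. Wiley, 2003.

\bibitem{rmb}
I.~S. Reed, J.~D. Mallett, and L.~E. Brennan, ``Rapid convergence rate in adaptive arrays,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~AES-10, no.~6, pp.~853--863, 1974.

\end{thebibliography}

\end{document}
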